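# Hybrid RL: How Much Offline Data Does Regression Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

In hybrid reinforcement learning, offline data has a computational role. An MDP of low bilinear rank can be learned without it, but with it, least squares regression is the only optimization required. We ask how much offline data this takes when online interaction is plentiful. Existing guarantees use order $L/\varepsilon^2$ offline samples, where $L$ is the log-size of the value class. We show that, up to horizon and logarithmic factors, the answer is

$$\frac{L}{\varepsilon}+\frac{\chi^2L}{\varepsilon^2},$$

where $\chi^2$ is the divergence of the comparator's occupancy from the offline distribution. The upper bound comes from adding a constant to the offline rewards in the Hy-Q algorithm. Given demonstrations from any policy, this keeps the $\sqrt T$ guarantee of Hy-Q against that policy while using $\sqrt T$ offline samples in place of $T$. The lower bound is unconditional. It holds for every algorithm that accesses the class through evaluation and exact weighted least squares, even with a quasi-polynomial budget of episodes and oracle calls. In particular, $1/\varepsilon^2$ trajectories can be necessary when half of them come from an optimal policy.

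## 1 Introduction

Song et al. (2023) showed that fitted Q-iteration, run greedily on offline and online data together, competes with every policy that the offline data covers. Their algorithm, Hy-Q, assumes Bellman completeness and low bilinear rank. These assumptions already permit sample-efficient online learning by a search over the value class (Jiang et al., 2017; Du et al., 2021). The offline data allows that search to be replaced by regression.

The analysis of Hy-Q lets the offline dataset grow in proportion to the number of online rounds. Its experiments run in a different regime: the combination lock, for instance, uses 0.5 million offline samples against up to 25 million online samples. This regime is common, since an agent can usually keep interacting but cannot enlarge the dataset it was given. We therefore ask:

> *How many offline samples does a regression-based algorithm need, if online samples are cheap?*

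Information-theoretic lower bounds cannot answer this, because a computationally unrestricted learner needs none. We give an algorithm and a matching oracle lower bound. Omitting horizon and logarithmic factors, the offline sample sizes for accuracy $\varepsilon$ are as follows.

| Offline data | Hy-Q | This paper |
|---|---|---|
| Demonstrations | $L/\varepsilon^2$ | $L/\varepsilon$, necessary and sufficient |
| Half expert, half a known policy | $L/\varepsilon^2$ | $L/\varepsilon$, sufficient |
| Half expert, half an unknown policy | $L/\varepsilon^2$ | $L/\varepsilon^2$, necessary |
| Divergence at most $\chi^2$ | $(1+\chi^2)L/\varepsilon^2$ | $L/\varepsilon+\chi^2L/\varepsilon^2$, necessary and sufficient |

The upper bound rests on the fact that offline data only has to make the value estimate optimistic. Accuracy can come from the online data. A constant bonus on the offline rewards produces optimism up to an error of order $1/m$ from $m$ samples, and it does not increase the online sample complexity.

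For the lower bound, we mix an expert with a policy whose bad outcomes exactly offset the expert's good ones on average. Least squares then cannot profit from comparing offline states with online states. The only useful signal left is in the noisy offline rewards.

## 2 Related Works

**Hybrid RL.** F. Liu et al. (2023) and Amortila et al. (2024) extend the guarantee of Hy-Q to other coverage conditions and other offline learners. Their general bounds also use order $1/\varepsilon^2$ offline samples. Another line of work asks whether offline data saves online samples (Xie et al., 2021; Wagenmaker and Pacchiano, 2023; Tan and Xu, 2024). Online access cannot be dropped, since completeness and partial coverage do not suffice offline (H. Liu et al., 2026). We know of no earlier characterization of the offline sample size needed for oracle efficiency.

**Imitation learning.** Rates of order $1/m$ are known for tabular MDPs (Rajaraman et al., 2020), for deterministic experts in a known policy class (Foster et al., 2024), and for optimal demonstrators in contextual bandits with a known reward class (Joshi et al., 2025). Viano et al. (2026) use a value class together with interactive expert queries. These learners do not observe rewards, so the settings are incomparable to ours. Our demonstrator may be stochastic, suboptimal, and outside any known class.

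**Reward bonuses.** Giving extra reward to demonstration transitions is an established heuristic (Reddy et al., 2020; Bujalance Martin et al., 2021). Our contribution is its analysis and its optimality. Offsetting an optimistic bias against squared Bellman error is an argument used by Zhang (2022) and Z. Liu et al. (2023). Their methods bias the initial value and sample or optimize jointly over all steps, whereas ours solves one regression per step.

**Oracle lower bounds.** Assuming pseudorandom permutations, Golowich et al. (2024) show that a regression oracle does not suffice for online RL in block MDPs. Rohatgi and Foster (2025) identify necessary and sufficient oracles for reward-free exploration there. We borrow from Golowich et al. the device of making all open-loop policies indistinguishable. Our construction must also withstand offline data that covers an optimal policy. It needs no cryptographic assumption but treats the class as a black box, as Hazan and Koren (2016) do in online learning.

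## 3 Preliminaries

We consider an episodic MDP with steps $h=0,\dots,H-1$, action set $\mathcal A$, and rewards in $[0,1]$. A policy $\pi$ has value $V^\pi$ and state-action occupancies $d_h^\pi$. The Bellman operator is
$$\mathcal Tf(s,a)=\mathbb E\big[r+\max_{a'}f(s',a')\mid s,a\big].$$

The value class is $\mathcal F=\mathcal F_0\times\dots\times\mathcal F_{H-1}$, and $\mathcal F_H=\{0\}$. Its functions take values in $[0,V_{\max}]$ with $V_{\max}\ge1$, and $L\ge1$ bounds every $\log|\mathcal F_h|$. For $f\in\mathcal F$, let $\pi^f$ be the greedy policy and let $\mathcal E_h(f)=f_h-\mathcal Tf_{h+1}$. We write $\|g\|_\rho^2=\mathbb E_\rho\, g^2$.

At each step $h$, the offline dataset $\mathcal D_h^\nu$ holds $m$ independent tuples $(s,a,r,s')$, with $(s,a)\sim\nu_h$ and $(r,s')$ drawn from the MDP. Tuples at different steps may be dependent, so $m$ trajectories qualify. Finally, $\chi^2(p\|q)=\mathbb E_q(p/q-1)^2$.

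## 4 Hybrid Q-Learning with a Bonus

**Algorithm 1.** The input is a bonus $b\in(0,V_{\max}]$. Start with empty online datasets $\mathcal D_h$. For $t=1,\dots,T$:

1. Set $f_H^t=0$. For $h=H-1,\dots,0$, write $y=r+\max_{a'}f^t_{h+1}(s',a')$ and compute
$$f_h^t\in\arg\min_{f\in\mathcal F_h}\ \sum_{\mathcal D_h^\nu}\big(f(s,a)-y-b\big)^2+\sum_{\mathcal D_h}\big(f(s,a)-y\big)^2 .$$
2. Let $\pi^t=\pi^{f^t}$. For each $h$, follow $\pi^t$ to step $h$ and add one tuple to $\mathcal D_h$. The action in this tuple is greedy in the Q-type version and uniform in the V-type version.

Apart from initialization, setting $b=0$ gives Hy-Q with pooled data.

The bonus is never decayed. Where the learner visits often, online tuples outnumber offline ones and remove the bias. Where it has not yet visited, the bias remains and draws the greedy policy there.

## 5 Theoretical Analysis: Low Bilinear Rank Models

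We keep the structural assumptions of Song et al. (2023) and change only the measure of coverage.

**Assumption 1 (Bellman completeness).** For every $h$ and $f\in\mathcal F_{h+1}$, we have $\mathcal Tf\in\mathcal F_h$. In particular, $Q^\star\in\mathcal F$.

**Definition 1 (Bilinear rank; Du et al., 2021).** The model has rank $d$ if there are maps $X_h,W_h:\mathcal F\to\mathbb R^d$, with norms at most $B_X$ and $B_W$, such that for all $f,g\in\mathcal F$,
$$\big|\mathbb E_{s\sim d_h^{\pi^f}}\,\mathcal E_h(g)(s,a)\big|=|\langle X_h(f),W_h(g)\rangle| .$$
In the Q-type case $a=\pi_h^f(s)$, and we set $A=1$. In the V-type case $a=\pi_h^g(s)$, and we set $A=|\mathcal A|$.

**Definition 2 (Centered transfer coefficient).** $\bar C_\pi$ is the smallest $C\ge0$ such that for all $f\in\mathcal F$,
$$\sum_h\big(\mathbb E_{\nu_h}-\mathbb E_{d_h^\pi}\big)\mathcal E_h(f)\le C\Big(\sum_h\|\mathcal E_h(f)\|_{\nu_h}^2\Big)^{1/2}.$$

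Deleting $\mathbb E_{\nu_h}$ on the left gives the transfer coefficient $C_\pi$ of Song et al. By Cauchy–Schwarz,
$$\bar C_\pi\le C_\pi+\sqrt H\qquad\text{and}\qquad \bar C_\pi^2\le\sum_h\chi^2(d_h^\pi\|\nu_h).$$
Unlike $C_\pi$, the centered coefficient always vanishes when the data comes from $\pi$.

Define
$$\iota=98V_{\max}^2\big(2L+\log(H/\delta)\big),\qquad d_T=2d\log\Big(1+\frac{TB_X^2B_W^2}{dV_{\max}^2}\Big).$$

**Theorem 1 (Average suboptimality).** Suppose Assumption 1 holds and the bilinear rank is $d$. With probability at least $1-\delta$, Algorithm 1 satisfies, for all policies $\pi$ simultaneously,
$$\frac1T\sum_{t=1}^T\big(V^\pi-V^{\pi^t}\big)\le\frac{H\iota}{bm}+b\,\bar C_\pi^2+\frac{(bmA+V_{\max})Hd_T}{T}.$$

Making each term at most $\varepsilon/3$ gives the following.

**Corollary 1 (Sample complexity).** Let $\varepsilon\le V_{\max}$ and $b=3H\iota/(m\varepsilon)$. Suppose that
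$$m\ge\frac{3H\iota}{V_{\max}\,\varepsilon}+\frac{9H\iota\,\bar C_\pi^2}{\varepsilon^2}.$$
After $T=\widetilde O(V_{\max}^2H^2dAL/\varepsilon^2)$ rounds, with probability at least $1-\delta$, the uniform mixture of $\pi^1,\dots,\pi^T$ has value at least $V^\pi-\varepsilon$.

The choice of $b$ does not use $\bar C_\pi$. In order of magnitude, neither sample size exceeds the one stated for Hy-Q.

For demonstrations, take $b=V_{\max}$ and $m\approx\sqrt{TL/(dA)}$. The cumulative suboptimality is then $\widetilde O(V_{\max}H\sqrt{dALT})$. So under completeness, the offline share of the training data can vanish like $T^{-1/2}$ without any forgetting.

### 5.1 Proof Sketch

Let $\lambda=bm$. Let $\rho_h^\tau$ be the law of the state-action pair collected at step $h$ of round $\tau$, and put $\mathrm{On}_h^t=\sum_{\tau<t}\|\mathcal E_h(f^t)\|^2_{\rho_h^\tau}$. Comparing the loss of $f_h^t$ with that of $\mathcal Tf^t_{h+1}$ yields
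$$-\mathbb E_{\nu_h}\mathcal E_h(f^t)\le\frac{\iota}{2\lambda}-\frac{\|\mathcal E_h(f^t)\|_{\nu_h}^2}{4b}-\frac{\mathrm{On}_h^t}{4\lambda}.\tag{1}$$

The left side measures how far $f^t$ falls short of optimism on the offline distribution. The bonus makes both squared errors larger than they are in Hy-Q, but both enter (1) with a negative sign. The first pays for moving from $\nu_h$ to $d_h^\pi$. The second pays for the Bellman error of $f^t$ under its own greedy policy. Neither has to be bounded separately.

### 5.2 Mixtures with a Known Policy

The harder Montezuma's Revenge datasets of Song et al. mix an expert with a random policy. Such mixtures also admit the fast rate, because the learner can run the random policy itself.

**Proposition 1.** In the setting of Theorem 1, suppose $\nu_h=\alpha d_h^\pi+(1-\alpha)d_h^{\pi_0}$, where $\alpha>0$ and $\pi_0$ are known. Let $m\ge3H\iota/(\alpha V_{\max}\varepsilon)$ and $b=3H\iota/(\alpha m\varepsilon)$. Initialize the online datasets with $m_0\ge9H^2\iota/(\alpha\varepsilon)^2$ episodes of $\pi_0$. Then the conclusion of Corollary 1 holds.

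### 5.3 Why is the bonus needed?

Take one state and two actions, with Bernoulli rewards of means $(\frac12,\frac12-\varepsilon)$. Let $\mathcal F$ contain this vector and $(\frac12-2\varepsilon,\frac12-\varepsilon)$. The offline data consists of $m$ pulls of the optimal action.

For $\varepsilon=1/(4\sqrt m)$ and large $m$, the offline mean is below $\frac12-\varepsilon-\frac1m$ with constant probability. After its initial round, Hy-Q then selects the second function and plays the second action. Both functions agree on that action, so the error of order $1/\sqrt m$ is never corrected.

## 6 Theoretical Analysis: A Matching Lower Bound

**Definition 3 (Regression learner).** The class is indexed as $\mathcal F_h=\{f_{h,\theta}:\theta\in\Theta_h\}$. A regression learner receives the state, action and index sets, and $m$ offline trajectories. It may adaptively:

- run episodes;
- evaluate any $f_{h,\theta}(s,a)$;
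- submit tuples $(s_i,a_i,y_i,w_i)$, with $y_i\in\mathbb R$ and $w_i\ge0$, and receive an index that exactly minimizes $\sum_iw_i(f_{h,\theta}(s_i,a_i)-y_i)^2$.

Its budget $N$ bounds the total number of episodes, evaluations and submitted tuples. All other computation is free. It ends by announcing and playing a test episode, whose expected return is $J$. The oracle's tie-breaking rule is part of the instance.

Queries may be made in the middle of an episode and may involve states that were never observed. Since labels are unbounded, the oracle can also perform linear optimization over $\mathcal F_h$.

**Theorem 2 (Lower bound).** There are absolute constants $c,c_0>0$ such that the following holds. Let $m,N\ge2$ and $\chi\ge0$, and suppose $\bar L:=L/\log^2(mN)\ge c_0$. For every regression learner with budget $N$, there is an instance consisting of

- a block MDP with two actions and horizon $O(\log(mN))$,
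- a Bellman complete class with $V_{\max}=1$, $\log|\mathcal F_h|\le L$, and V-type rank $O(L)$,
- a Markov behavior policy with occupancies $\nu_h$, and a policy $\pi$ with $\max_h\chi^2(d_h^\pi\|\nu_h)\le\chi^2$,

on which
$$V^\pi-J\ge c\min\bigg\{1,\ \frac{\bar L}{m}+\chi\sqrt{\frac{\bar L}{m}}\bigg\}.$$

On these instances, Algorithm 1 attains error $\widetilde O(L/m+\chi\sqrt{L/m})$ with a polynomial budget. The two bounds therefore match up to polylogarithmic factors, and a quasi-polynomial budget does not help. Some lower bound on $L$ is unavoidable, because a learner that can enumerate the class needs no offline data.

### 6.1 Proof Sketch

The instance is a combination lock in which every state hides a fresh correct action. Making at most one mistake in the second half of the episode earns mean reward $\frac12+\Delta$. Failure earns $\frac12$, unless the first half was played perfectly, in which case it earns $\frac12-\Delta$. A learner that guesses almost always sees mean $\frac12$.

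Half of the offline trajectories succeed. The other half play the first half perfectly and then guess. As a result, $Q^\star(s,\cdot)$ at an offline state is distributed as it is at an online state, plus a perturbation of size at most $\Delta$ with a random sign. Tolerating one mistake makes this true even for the action that the expert did not take.

The class contains $Q^\star$ and uninformative decoys. The decoys imitate the online distribution of $Q^\star$, and each may also be adjusted freely at $j\approx L/\log(mN)$ points. When $m\Delta^2\lesssim j$, these adjustments lower a squared loss at least as much as the $m$ random perturbations do. With high probability, the oracle never returns $Q^\star$.

## 7 Conclusion

Regression-based hybrid RL needs about $L/\varepsilon+\chi^2L/\varepsilon^2$ offline samples, and a one-line change to Hy-Q attains this. Demonstrations can be quadratically more valuable than data that covers the expert within a factor of two.

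The characterization has three limits. It does not determine the dependence on the horizon. The lower bound is for V-type rank, while the upper bound covers both types. The lower bound also concerns least squares, and we do not know whether another loss can remove the $1/\varepsilon^2$ term.

## References

- P. Amortila, D. Foster, N. Jiang, A. Sekhari, T. Xie. Harnessing density ratios for online reinforcement learning. ICLR, 2024.
- J. Bujalance Martin, R. Chekroun, F. Moutarde. Learning from demonstrations with SACR2: Soft actor-critic with reward relabeling. Preprint, 2021.
- S. Du, S. Kakade, J. Lee, S. Lovett, G. Mahajan, W. Sun, R. Wang. Bilinear classes: A structural framework for provable generalization in RL. ICML, 2021.
- D. Foster, A. Block, D. Misra. Is behavior cloning all you need? Understanding horizon in imitation learning. NeurIPS, 2024.
- N. Golowich, A. Moitra, D. Rohatgi. Exploration is harder than prediction. arXiv:2404.03774, 2024.
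- D. Haussler, E. Welzl. ε-nets and simplex range queries. Discrete & Computational Geometry, 1987.
- E. Hazan, T. Koren. The computational power of optimization in online learning. STOC, 2016.
- N. Jiang, A. Krishnamurthy, A. Agarwal, J. Langford, R. Schapire. Contextual decision processes with low Bellman rank are PAC-learnable. ICML, 2017.
- N. Joshi, G. Li, S. Bhandari, S. Kasiviswanathan, C. Ma, N. Srebro. Learning to answer from correct demonstrations. arXiv:2510.15464, 2025.
- T. Lattimore, C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.
- F. Liu, L. Viano, V. Cevher. What can online reinforcement learning with function approximation benefit from general coverage conditions? arXiv:2304.12886, 2023.
- H. Liu, B. Snyder, C.-Y. Wei. On the complexity of offline reinforcement learning with Q\*-approximation and partial coverage. arXiv:2602.12107, 2026.
- Z. Liu et al. Maximize to explore: One objective function fusing estimation, planning, and exploration. NeurIPS, 2023.
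- N. Rajaraman, L. Yang, J. Jiao, K. Ramchandran. Toward the fundamental limits of imitation learning. NeurIPS, 2020.
- S. Reddy, A. Dragan, S. Levine. SQIL: Imitation learning via reinforcement learning with sparse rewards. ICLR, 2020.
- D. Rohatgi, D. Foster. Necessary and sufficient oracles: Toward a computational taxonomy for reinforcement learning. arXiv:2502.08632, 2025.
- Y. Song, Y. Zhou, A. Sekhari, J. A. Bagnell, A. Krishnamurthy, W. Sun. Hybrid RL: Using both offline and online data can make RL efficient. ICLR, 2023. arXiv:2210.06718.
- K. Tan, Z. Xu. A natural extension to online algorithms for hybrid RL with limited coverage. RLC, 2024.
- L. Viano, A. Moulin, A. Huang, V. Cevher, P. Amortila, D. Foster. When does on-policy interaction help? arXiv:2607.29617, 2026.
- A. Wagenmaker, A. Pacchiano. Leveraging offline data in online reinforcement learning. ICML, 2023.
- T. Xie, N. Jiang, H. Wang, C. Xiong, Y. Bai. Policy finetuning: Bridging sample-efficient offline and online reinforcement learning. NeurIPS, 2021.
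- T. Zhang. Feel-good Thompson sampling for contextual bandits and reinforcement learning. SIAM Journal on Mathematics of Data Science, 2022.

## A Proofs for Section 5

### A.1 Supporting lemmas for Theorem 1

**Lemma 1 (Song et al., 2023).** For every $f\in\mathcal F$ and policy $\pi$,
$$V^\pi-V^{\pi^f}\le\sum_h\big(\mathbb E_{d_h^{\pi^f}}-\mathbb E_{d_h^\pi}\big)\mathcal E_h(f).$$

*Proof.* Bound $f_h(s_h,a_h)$ by $\max_af_h(s_h,a)$ and telescope. This gives $\sum_h\mathbb E_{d_h^\pi}\mathcal E_h(f)\le\mathbb E\max_af_0(s_0,a)-V^\pi$, with equality when $\pi=\pi^f$. Subtract the two relations. ∎

**Lemma 2 (Lattimore and Szepesvári, 2020, Lemma 19.4).** Let $x_1,\dots,x_T\in\mathbb R^d$ have norm at most $B$, and let $\Sigma_t=\gamma I+\sum_{\tau<t}x_\tau x_\tau^\top$ with $\gamma>0$. Then
$$\sum_t\min\{1,\|x_t\|^2_{\Sigma_t^{-1}}\}\le2d\log\big(1+TB^2/(d\gamma)\big).$$

**Lemma 3 (Biased regression).** With probability at least $1-\delta$, inequality (1) holds for all $t$ and $h$.

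*Proof.* Fix $h$, $f\in\mathcal F_h$ and $f'\in\mathcal F_{h+1}$. Let $g=\mathcal Tf'\in\mathcal F_h$ and $\phi=f-g$.

List the tuples of step $h$, offline ones first and then online ones in order of collection. Let $\beta_i\in\{b,0\}$ be the bonus of tuple $i$, let $\phi_i=\phi(s_i,a_i)$, and let $\xi_i=r_i+\max_{a'}f'(s_i',a')-g(s_i,a_i)$. On this tuple, the loss of $f$ minus the loss of $g$ is
$$Y_i=\phi_i(\phi_i-2\xi_i-2\beta_i).$$

Let $\mathbb E_i$ condition on the earlier tuples in the list and, for an online tuple, on all data available at the start of its round. The noise $\xi_i$ has mean zero given this information and $(s_i,a_i)$, and $|\xi_i|\le2V_{\max}$. Hence
$$\mathbb E_iY_i=\mathbb E_i[\phi_i^2-2\beta_i\phi_i],\qquad |Y_i|\le7V_{\max}|\phi_i|\le7V_{\max}^2.$$
Set $\eta=1/(98V_{\max}^2)$. Since $e^{-x}\le1-x+x^2$ for $|x|\le1$,
$$\mathbb E_ie^{-\eta Y_i}\le\exp\big(-\eta\,\mathbb E_iY_i+\eta^2\mathbb E_iY_i^2\big)\le\exp\big(-\eta\,\mathbb E_i[\tfrac12\phi_i^2-2\beta_i\phi_i]\big).$$

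Apply Ville's inequality to the resulting supermartingale, and take a union bound over the at most $He^{2L}$ triples $(h,f,f')$. With probability at least $1-\delta$, every triple and every prefix of the list satisfy
$$\sum_i\mathbb E_i[\tfrac12\phi_i^2-2\beta_i\phi_i]\le\sum_iY_i+\iota .$$

Now take $f=f_h^t$, $f'=f_{h+1}^t$, and the prefix used in round $t$. Since $f_h^t$ minimizes the loss, $\sum_iY_i\le0$. Thus
$$\tfrac m2\|\mathcal E_h(f^t)\|_{\nu_h}^2-2\lambda\,\mathbb E_{\nu_h}\mathcal E_h(f^t)+\tfrac12\mathrm{On}_h^t\le\iota.$$
Dividing by $2\lambda$ gives (1). ∎

### A.2 Proof of Theorem 1

Work on the event of Lemma 3. Write $\mathcal E_h^t=\mathcal E_h(f^t)$ and $O_t=\sum_h\|\mathcal E_h^t\|_{\nu_h}^2$. Definition 2 and (1) give
$$-\sum_h\mathbb E_{d_h^\pi}\mathcal E_h^t\le\bar C_\pi\sqrt{O_t}-\frac{O_t}{4b}+\frac{H\iota}{2\lambda}-\sum_h\frac{\mathrm{On}_h^t}{4\lambda}\le b\bar C_\pi^2+\frac{H\iota}{2\lambda}-\sum_h\frac{\mathrm{On}_h^t}{4\lambda}.\tag{2}$$

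Let $\Sigma_{t,h}=(V_{\max}/B_W)^2I+\sum_{\tau<t}X_h(f^\tau)X_h(f^\tau)^\top$ and $x_{t,h}=\|X_h(f^t)\|_{\Sigma_{t,h}^{-1}}$. By Jensen's inequality, and a change to uniform actions in the V-type case,
$$\langle X_h(f^\tau),W_h(f^t)\rangle^2\le A\|\mathcal E_h^t\|^2_{\rho_h^\tau}.$$
Cauchy–Schwarz then gives $\mathbb E_{d_h^{\pi^t}}\mathcal E_h^t\le x_{t,h}\sqrt{V_{\max}^2+A\,\mathrm{On}_h^t}$.

If $x_{t,h}\le1$, apply the AM–GM inequality to this product. Otherwise use $\mathcal E_h^t\le V_{\max}$. For every $\lambda'>0$ we obtain
$$\mathbb E_{d_h^{\pi^t}}\mathcal E_h^t\le\frac{V_{\max}^2+\mathrm{On}_h^t}{4\lambda'}+(\lambda'A+V_{\max})\min\{1,x_{t,h}^2\}.\tag{3}$$

Insert (2) and (3), with $\lambda'=\lambda$, into Lemma 1. The terms $\mathrm{On}_h^t$ cancel. Since $V_{\max}^2\le\iota$,
$$V^\pi-V^{\pi^t}\le\frac{H\iota}{\lambda}+b\bar C_\pi^2+(\lambda A+V_{\max})\sum_h\min\{1,x_{t,h}^2\}.$$
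Average over $t$ and apply Lemma 2. ∎

### A.3 Proof of Proposition 1

In the proof of Lemma 3, list the extra tuples as online tuples. The right side of (1) gains the term $-\frac{m_0}{4\lambda}\|\mathcal E_h^t\|^2_{d_h^{\pi_0}}$. Therefore
$$-\alpha\,\mathbb E_{d_h^\pi}\mathcal E_h^t\le-\mathbb E_{\nu_h}\mathcal E_h^t+\|\mathcal E_h^t\|_{d_h^{\pi_0}}\le\frac{\iota}{2\lambda}+\frac{\lambda}{m_0}-\frac{\mathrm{On}_h^t}{4\lambda}.$$
Use this in place of (2), and take $\lambda'=\alpha\lambda$ in (3). The average suboptimality is at most
$$\frac{H\iota}{\alpha\lambda}+\frac{H\lambda}{\alpha m_0}+\frac{(\alpha\lambda A+V_{\max})Hd_T}{T}.$$
With the stated parameters, each term is at most $\varepsilon/3$. ∎

## B Proofs for Section 6

**Additional notation.** Fix integers $n\ge2$ and $j\ge1$. Let $k=\lceil20\log_2n\rceil$ and $M=2^k$. Fix $\Delta$ with $1/(4\Delta)\in\{1,\dots,n\}$, and let $\Gamma=\frac\Delta2\mathbb Z\cap[0,1]$. Then $\frac12\in\Gamma$ and $|\Gamma|\le8n+1\le M$.

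A *table* is a map $[M]\times\{0,1\}\to\Gamma$, with rows indexed by $[M]$. A *pattern* is a map $\{0,1\}\to\{0,1\}$. A list of patterns $\mathbf U=(U_1,\dots,U_M)$ defines the table
$$Z_{\mathbf U}(u,a)=\tfrac12+\Delta-\Delta U_u(a).$$
A *patch* of $\mathbf U$ is a table that differs from $Z_{\mathbf U}$ in at most $j$ rows. For a weighted squared loss $\Lambda$ on tables, $\Lambda^*(\mathbf U)$ denotes the least loss of a patch of $\mathbf U$.

### B.1 Supporting lemmas for Theorem 2

The first lemma says that a few well-chosen corrections beat many small random ones.

**Lemma 4.** For $i\in[m]$, let $G_i(x)=2z_ix-w_ix^2$ with $w_i\ge0$, and let $\gamma_i=\max_{x\in\Gamma-1/2}G_i(x)$. Let $\gamma_{\rm top}$ be the sum of the $\min\{j,m\}$ largest $\gamma_i$. If $\sigma_i$ are independent signs with $|\Pr(\sigma_i=1)-\frac12|\le\Delta$, then
$$\Pr\Big(\sum_iG_i(\Delta\sigma_i)>\gamma_{\rm top}\Big)\le\exp(3m\Delta^2-j/18).$$

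*Proof.* By symmetry, assume $z_i\ge0$ and $\gamma_1\ge\gamma_2\ge\dots\ge0$. Since $G_i(\pm\Delta)\le\gamma_i$, the event is empty if $m\le j$ or $\gamma_j=0$. Otherwise put $\gamma=\gamma_j>0$ and $\eta=1/(4\gamma)$. First suppose the signs are uniform.

For $i\le j$, we have $G_i(\Delta)\le\gamma_i$ and $G_i(-\Delta)\le0\le\gamma_i-\gamma$. Hence
$$\mathbb Ee^{\eta(G_i(\Delta\sigma_i)-\gamma_i)}\le\tfrac12(1+e^{-1/4})\le e^{-1/9}.$$

For $i>j$, we claim that $\mathbb Ee^{\eta G_i(\Delta\sigma_i)}\le e^{2\Delta^2}$. If $z_i\le w_i\Delta/2$, this holds because $G_i(\pm\Delta)\le0$.

Otherwise let $t=\min\{z_i/w_i,\frac12\}\ge\Delta/2$, reading $z_i/0$ as $\infty$. The grid has a point $x\in[t/2,t]$, and so $\gamma\ge G_i(x)\ge z_ix\ge z_it/2$. For either value of $t$, this implies $z_i^2\le2\gamma w_i+16\gamma^2$. Therefore
$$\mathbb Ee^{\eta G_i(\Delta\sigma_i)}=e^{-\eta w_i\Delta^2}\cosh(2\eta z_i\Delta)\le e^{\Delta^2(2\eta^2z_i^2-\eta w_i)}\le e^{2\Delta^2}.$$

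By Markov's inequality, the event has probability at most $\exp(2m\Delta^2-j/9)$ under uniform signs. The likelihood ratio of the biased signs to uniform signs has second moment at most $(1+4\Delta^2)^m$. Cauchy–Schwarz completes the proof. ∎

The second lemma supplies the decoys. It uses the $\varepsilon$-net method of Haussler and Welzl (1987).

**Lemma 5.** For every distribution $p$ on patterns, there is a set $\mathcal P$ of tables with $\log|\mathcal P|=O(jk)$ such that every weighted squared loss $\Lambda$ satisfies
$$\Pr_{\mathbf U\sim p^{\otimes M}}\Big(\Lambda^*(\mathbf U)<\min_{g\in\mathcal P}\Lambda(g)\Big)\le\frac1M .$$

*Proof.* There are $R=|\Gamma|^{2M}$ tables. Up to an additive constant,
$$\Lambda(g)=\sum_{u,a}\big(w_{u,a}g(u,a)^2-2z_{u,a}g(u,a)\big),$$
which is linear in the $4M$ parameters $(w,z)$. The ranking of all tables by $\Lambda$, including ties, is thus determined by the signs of at most $R^2$ linear forms. Any $q$ linear forms on $\mathbb R^D$ have at most $\sum_{i\le D}2^i\binom qi\le(2q+1)^D$ sign vectors.

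Consequently, as $\Lambda$ and $\mathbf U_0$ vary, there are at most $\Pi=4^M(2R^2+1)^{4M}$ distinct sets
$$E(\Lambda,\mathbf U_0)=\{\mathbf U:\Lambda^*(\mathbf U)<\Lambda^*(\mathbf U_0)\}.$$

Draw $K=\lceil M\log\Pi\rceil+1$ independent lists from $p^{\otimes M}$. By a union bound, some outcome meets every such set of probability greater than $1/M$. Let $\mathcal P$ consist of all patches of these $K$ lists. Then $|\mathcal P|\le K(M|\Gamma|^2)^j$ and $\log K=O(k)$.

Given $\Lambda$, let $\mathbf U_0$ minimize $\Lambda^*$ among the $K$ lists. Then $\Lambda^*(\mathbf U_0)=\min_{\mathcal P}\Lambda$. The set $E(\Lambda,\mathbf U_0)$ contains none of the lists, so its probability is at most $1/M$. ∎

### B.2 The lock

**States.** Let $H=2k$ and $\mathcal A=\{0,1\}$. Step $h$ has $M2^{h+1}$ states, which the learner sees only by name. Independent uniformly random bijections $\psi_h$ assign to each state a triple
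$$(u,v,\kappa)\in[M]\times\{0,1\}^h\times\{0,1\},$$
called its *tag*, *record* and *key*. An action $a\ne\kappa$ is a *mistake*. The *score* of a binary string $v=(v_0,v_1,\dots)$ is $e(v)=(e_1,e_2)$, where
$$e_1=\min\Big\{1,\sum_{i<k}v_i\Big\},\qquad e_2=\min\Big\{2,\sum_{i\ge k}v_i\Big\}.$$

**Dynamics and rewards.** The initial state is uniform. Action $a$ produces the new score $e(v,a\oplus\kappa)$, and the next state is uniform among those whose record has that score. In particular, the next tag and key are fresh and uniform.

The only reward comes after the last action. It is Bernoulli with mean $q(e)$, where $e$ is the new score and
$$q(e)=\begin{cases}\frac12+\Delta&\text{if }e_2\le1,\\ \frac12&\text{if }e=(1,2),\\ \frac12-\Delta&\text{if }e=(0,2).\end{cases}$$
An episode is *won* if its final score has $e_2\le1$. Making no further mistakes is always optimal, so $Q_h^\star(s,a)=q(e(v,a\oplus\kappa))$ at every step.

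This is a block MDP with latent state $(e,\kappa)$. Under any policy, the state at step $h$ is uniform given its score. Every class therefore has V-type rank at most $6$: take $X_h(f)$ to be the law of the score, and $W_h(g)$ to be the mean residual under $\pi^g$ given each score.

**Offline data.** Policy $\pi^+$ makes a mistake at step $0$ and none afterwards, and so is optimal. Policy $\pi^-$ makes no mistakes in the first $k$ steps and then acts uniformly. For $\chi\in[0,1]$, let $\pi_\chi$ follow $\pi^+$ with probability $(1+\chi)/2$ and $\pi^-$ otherwise. It is Markov, because $e_1$ records the choice.

The behavior policy is the even mixture, $\chi=0$. The occupancies of $\pi^+$ and $\pi^-$ are disjoint at every step, so
$$\chi^2(d_h^{\pi_\chi}\|\nu_h)=\chi^2,\qquad V^{\pi_\chi}\ge\tfrac12+\chi\Delta.\tag{4}$$

**Value class.** The pattern of a pair $(v,\kappa)$ is $U(a)=\mathbf 1\{e_2(v,a\oplus\kappa)=2\}$. Let $p_h$ be its law when $(v,\kappa)$ is uniform on $\{0,1\}^{h+1}$. Let $\mathcal P_h$ be the set that Lemma 5 gives for $p_h$. Tables act on states through their tags.

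The *decoys* $\mathcal G_h$ consist of $\mathcal P_h$, the constant $\frac12$, and the constants $\frac1M\sum_u\max_ag(u,a)$ for $g\in\bigcup_{h'}\mathcal P_{h'}$. Set
$$\mathcal F_h=\mathcal G_h\cup\{Q_h^\star\}.$$
Since the next tag is uniform, the backup of a decoy is one of these constants. Also $\mathcal TQ_{h+1}^\star=Q_h^\star$, with $Q^\star_H=0$. So Assumption 1 holds exactly, and $\log|\mathcal F_h|\le c_1jk$ for an absolute constant $c_1$.

The index set is $\Theta_h=\mathcal G_h\sqcup[M]$. One uniformly random element $\theta_h^\star\in[M]$ names $Q_h^\star$, and the other elements of $[M]$ name the constant $\frac12$. The oracle returns the first minimizer in a fixed order that lists the decoys first.

### B.3 Hardness of the lock

**Proposition 2.** Suppose $0\le m\le n$, $N\le n$, and $j\ge18(k+3m\Delta^2)$. A regression learner with $m$ offline trajectories and budget $N$ wins some episode of the random lock with probability at most $1/(4n)$.

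*Proof.* We compare the real interaction with an ideal one that reveals no keys.

**Step 1: generating the offline data.** For trajectory $i$, draw independently and uniformly a sign $\sigma_i$, a string $\zeta^i\in\{0,1\}^H$, and an action sequence $a^i\in\{0,1\}^H$. Its mistake sequence is $(1,0,\dots,0)$ if $\sigma_i=1$, and $(0^k,\zeta^i_{\ge k})$ if $\sigma_i=-1$. Each key is the action XOR the mistake bit. This reproduces the behavior policy.

Attach a pattern $U_s$ and a number $\sigma_s$ to every state that appears:

- If $s$ is at step $h$ of offline trajectory $i$, then $U_s$ is the pattern of $(\zeta^i_{<h},a_h^i\oplus\zeta_h^i)$ and $\sigma_s=\sigma_i$.
- Otherwise, $U_s$ is the pattern of its own record and key, and $\sigma_s=0$.

Define
$$\widetilde Q(s,a)=\tfrac12+\Delta-\Delta U_s(a)+\Delta\sigma_sU_s(a).\tag{5}$$

On offline states, $\widetilde Q=Q^\star$. Indeed, if $\sigma_i=1$, either action leaves $e_2\le1$ and has value $\frac12+\Delta$. If $\sigma_i=-1$, then $U_s$ is the state's own pattern and the value is $\frac12+\Delta-2\Delta U_s(a)$. On any other state, $\widetilde Q=Q^\star$ unless $h\ge k$ and $e_1=0$.

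**Step 2: the ideal interaction.** A state is *introduced* when it is generated offline or online, or when the learner queries a name it has not seen. In the ideal interaction:

- Each introduced state receives an independent uniform tag.
- A generated state receives an independent uniform name, and its key and score evolve as above. A state introduced by a query receives a uniform record and key.
- Offline rewards have mean $\frac12+\Delta\sigma_i$, and online rewards have mean $\frac12$.
- Evaluating an index in $[M]$ returns $\frac12$, and regression returns the first best decoy.

Consider four events in this interaction.

- $B_1$: two states introduced at the same step share a name or a tag.
- $B_2$: some $\zeta^i$ or online mistake sequence has at most one $1$ in its second half, or some non-offline state at a step $h\ge k$ has $e_1=0$.
- $B_3$: the learner evaluates some $\theta_h^\star$.
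- $B_4$: on some regression query, $\widetilde Q$ has strictly smaller loss than every decoy.

If a name is repeated, the ideal interaction continues with the first tag given to that name.

In the real interaction, sample each $\psi_h$ lazily from the same draws, using further randomness only when a name or tag repeats. Generate the rewards of both interactions from the same uniform variables.

Outside $B_1$, every proposed assignment extends the bijection. Outside $B_2$, the reward means agree and $\widetilde Q=Q^\star$ on all introduced states. Outside $B_3$ and $B_4$, the oracle answers then agree as well. By induction over the interaction, the two runs coincide outside $\bigcup_iB_i$, and no episode is won.

**Step 3: the first three events.** Let $\mathcal V$ consist of the learner's randomness and all names, tags, actions, rewards and oracle answers in the ideal interaction. It is generated without using the strings $\zeta^i$, the non-offline keys and records, or the indices $\theta_h^\star$. It depends on $\sigma_i$ only through the reward of trajectory $i$. Conditionally on $\mathcal V$, therefore:

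1. The strings $\zeta^i$, the online mistake sequences, the records of states introduced by queries, and the indices $\theta_h^\star$ are uniform.
2. The patterns of the states introduced at step $h$ are independent with law $p_h$, since each trajectory contributes one such state.
3. The signs are independent of each other and of the patterns, with $\Pr(\sigma_i=1\mid\mathcal V)=\frac12\pm\Delta$.

At most $2n$ states are introduced at each step. Hence
$$\Pr(B_1)\le H\binom{2n}2\frac2M\le\frac{8kn^2}M,\qquad \Pr(B_2)\le\frac{2n(k+2)}M,\qquad \Pr(B_3)\le\frac nM .$$

**Step 4: the regression queries.** Condition on a value of $\mathcal V$ outside $B_1$. This fixes all queries. Consider one query, at step $h$. Distinct states have distinct tags, so the query is a weighted squared loss $\Lambda$ on tables.

Arrange the patterns $U_s$ by tag, and fill the unused rows with fresh draws from $p_h$. This gives $\mathbf U\sim p_h^{\otimes M}$, independent of the signs. By Lemma 5, some decoy has loss at most $\Lambda^*(\mathbf U)$, except with probability $1/M$.

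Now condition on $\mathbf U$ as well. Let $s_1,\dots,s_m$ be the offline states at step $h$. Adding $x_iU_{s_i}$ to the row of each $s_i$ lowers the loss of $Z_{\mathbf U}$ by $\sum_iG_i(x_i)$. Each $G_i$ has the form in Lemma 4 and does not depend on the signs.

The modified entries equal $\frac12+x_i$. So any choice of $x_i\in\Gamma-\frac12$ with at most $j$ nonzero values gives a patch. Together with (5), this shows
$$\Lambda^*(\mathbf U)\le\Lambda(Z_{\mathbf U})-\gamma_{\rm top},\qquad \Lambda(\widetilde Q)=\Lambda(Z_{\mathbf U})-\sum_iG_i(\Delta\sigma_i).$$
By Lemma 4, $\Lambda^*(\mathbf U)\le\Lambda(\widetilde Q)$ except with probability $e^{-k}\le1/M$. There are at most $n$ queries, so $\Pr(B_4\setminus B_1)\le2n/M$.

The four bounds sum to at most $10kn^2/M\le210n^{-17}\le1/(4n)$. ∎

### B.4 Proof of Theorem 2

Take $n=mN$, so that $k=\Theta(\log(mN))$. We prove the two terms separately and use the instance with the larger bound. Each bound holds on average over a random instance, and hence for some fixed instance. Below, a *sink* is a known chain of zero-reward states on which every function in the class vanishes.

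**The term $\bar L/m$.** Let $S=\min\{m,\lfloor L/(18c_1k^2)\rfloor\}$, which is at least $1$ when $c_0$ is large. Take $S$ independent locks with $\Delta=\frac14$ and $j=18k$. An episode starts in each lock with probability $1/(2m)$, and otherwise in a sink.

Use the product of the $S$ classes. It is Bellman complete, with log-size at most $L$ and rank at most $6S$. Regression separates across the locks, and the oracle answers for each lock separately. The behavior policy and the comparator both follow $\pi^+$ in every lock, so the divergence is zero.

A given lock is absent from the offline data with probability $(1-\frac1{2m})^m\ge\frac12$. Condition on this event. A learner for that lock alone, with no offline data, can simulate the whole interaction by drawing the other locks itself. The test episode starts in the lock with probability $1/(2m)$. By Proposition 2, it starts there and is won with probability at most $1/(4m)$.

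An episode in a lock that is not won loses at least $\Delta$ in mean reward. Summing over the locks,
$$V^\pi-J\ge S\cdot\frac12\cdot\frac1{4m}\cdot\frac14=\Omega\big(\min\{1,\bar L/m\}\big).$$

This proves the theorem if $\bar L\ge m$. It also does so if $\chi<1/m$, since then $\chi\sqrt{\bar L/m}\le\bar L/m$. Assume from now on that $\bar L<m$ and $\chi\ge1/m$.

**The term $\chi\sqrt{\bar L/m}$.** Let $j=\lfloor L/(c_1k)\rfloor$. For large $c_0$, we have $j\ge36k$ and $j=\Omega(\bar L)$. For an integer $0\le m'\le m$, define $\Delta(m')$ by
$$\frac1{4\Delta(m')}=\max\big\{1,\lceil\sqrt{7m'/j}\,\rceil\big\}.$$
Then $54m'\Delta(m')^2\le j/2$, so Proposition 2 applies with $m'$ trajectories. Moreover, $\Delta(m')=\Omega(\min\{1,\sqrt{\bar L/m'}\})$.

*Case $\chi\le1$.* Use one lock with $\Delta=\Delta(m)$ and comparator $\pi_\chi$. Proposition 2 gives $J\le\frac12+\Delta/(4n)\le\frac12+\chi\Delta/4$. By (4),
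$$V^{\pi_\chi}-J\ge\tfrac34\chi\Delta=\Omega\big(\chi\sqrt{\bar L/m}\big).$$

*Case $\chi>1$.* Let $p=2/(1+\chi^2)$ and $m'=\min\{m,\lfloor2pm\rfloor\}$, and use one lock with $\Delta=\Delta(m')$. Prepend a single state at which one action enters the lock and the other enters a sink. The class at this new step consists of the backups of the next class. These are known vectors that do not depend on the lock's randomness.

The behavior policy enters the lock with probability $p$ and then follows the even mixture. The comparator always enters and follows $\pi^+$. Its density ratio is at most $2/p$, so its divergence is at most $2/p-1=\chi^2$.

By Markov's inequality, at most $m'$ offline trajectories enter the lock with probability at least $\frac12$. Conditionally on this, a learner for the lock with $m'$ trajectories can simulate the interaction. By Proposition 2, the test episode is therefore not won with probability at least $\frac12\cdot\frac34$. Since $m'\le4m/\chi^2$,
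$$V^\pi-J\ge\tfrac38\Delta=\Omega\big(\min\{1,\chi\sqrt{\bar L/m}\}\big).\qquad∎$$
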